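# Sensor Placement for Optimal Kalman Filtering in Diffusion Networks: Two-Sided Limits, Hardness, and Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies where to place sensors in a diffusion network so that the Kalman filter has small mean square error. The state matrix is any symmetric positive semidefinite matrix with absolute row sums at most one. The initial condition and the process noise have identity covariance, and any of the $n$ states can be measured with the same noise variance. The benchmark is the best set of $r\le n/2$ sensors. There are three results. First, we give a computable lower bound on the optimal error and prove that $2r$ sensors attain it up to an absolute constant. Second, for $0\le\alpha<1$ and $\beta<(1-\alpha)/2$, it is NP-hard to come within a factor $r^\beta$ of the optimum, even with $r^\alpha$ spare sensors. Third, we give randomized polynomial-time algorithms. With $q<r$ spare sensors they achieve the factor $\sqrt{r/(q+1)}$ up to a logarithm, which matches the hardness exponent. With $O(r\varepsilon^{-1}\log^2(2/\varepsilon))$ sensors they achieve the factor $1+\varepsilon$. These guarantees are independent of the graph, the sensor noise and the observation interval.

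## I. Introduction

Temperatures in a building, concentrations of a pollutant and the states of a consensus protocol evolve by local averaging. To monitor them, one installs a few noisy sensors and runs a Kalman filter. The designer needs to know how small the mean square error can be with $r$ sensors, and where to put them.

Tzoumas, Jadbabaie and Pappas [1] posed both questions. Because the mean square error is not supermodular, they optimized a log det surrogate. The true error was later shown to be NP-hard to minimize [2], and to admit no constant-factor approximation for general systems [3]. Ye, Roy and Sundaram [4] asked which ratios are achievable, and which classes of systems admit near-optimal algorithms. We answer these questions for undirected diffusion on an arbitrary weighted graph, with isotropic process noise and identical sensors (Assumptions 1 and 2), and for $r\le n/2$. There are three contributions.

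First, we obtain a two-sided limit. The error of $r$ sensors is at least the value of the standard convex relaxation [5], and at least an explicit spectral sum. We prove that $2r$ sensors attain the larger of the two up to an absolute constant. By comparison, the upper bound in [1] is the error without sensors, and its lower bound vanishes with the sensor noise.

Second, we show that spare sensors are necessary for efficient approximation. With $r^\alpha$ of them, $\alpha<1$, every factor $r^\beta$ with $\beta<(1-\alpha)/2$ is NP-hard to achieve. The reductions in [3] use general output matrices. Ours uses a diffusion network and identical sensors that each read one state.

Third, we give randomized algorithms that place $r+q$ sensors. With $\rho=r/(q+1)$, their error is within the factor

$$
1+O\big(\rho\log^2(2/\rho)\big)\ \text{ if }\rho\le1,\qquad O\big(\sqrt\rho\,\log(2\rho)\big)\ \text{ if }\rho>1
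$$

of the best error with $r$ sensors. In contrast, the guarantees for greedy selection in [6], [7] deteriorate with the conditioning of the problem, and the exact solution in [8] needs a single noise input and perfect sensors. For static problems, the factor $1+\rho$ is known for noiseless measurements [9], and supermodularity is known for Gaussian free fields [10].

The main new tool is a capping principle (Proposition 1): any sensor set can be spread over the network, without increasing its total weight, so that no node is measured very precisely. We round such designs with the determinantal distribution of Dereziński, Liang and Mahoney [11], which builds on [12]. Their approximation scheme is static and needs a budget above an effective dimension, which can be of order $n$. Capping brings that dimension close to $r$. Determinantal processes have also been related to observability Gramians in [13].

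Section II formulates the problems. Sections III, IV and V contain the limit, the hardness result and the algorithms. Section VI gives examples, and Section VII concludes.

## II. Problem Formulation

*Notation.* $\|\cdot\|$ is the Euclidean or spectral norm, and $|A|$ is the matrix of absolute values of $A$. Minima, maxima and inequalities of vectors are entrywise. The constants in $O(\cdot)$ and $\asymp$ are absolute.

### A. System and Estimation Framework

On the observation interval $[0,k]$, of length $T=k+1$, consider

$$
x_t=Ax_{t-1}+w_t,\qquad y_{t,i}=x_{t,i}+v_{t,i}\quad(i\in\mathcal S),\tag{1}
$$

where $x_t\in\mathbb R^n$, $x_{-1}=0$, and $\mathcal S\subseteq\{1,\dots,n\}$ is the sensor set.

**Assumption 1 (Isotropic noise and identical sensors).** All $w_t$ and $v_{t,i}$ are centered and mutually uncorrelated. Each $w_t$, including $x_0=w_0$, has covariance $I$. Each $v_{t,i}$ has variance $\sigma^2>0$.

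**Assumption 2 (Diffusion network).** $A=A^\top\succeq0$, and $\sum_j|A_{ij}|\le1$ for every $i$.

Assumption 2 covers $A=e^{-hG}$ for every weighted undirected Laplacian $G$ and every $h>0$, with or without leakage to ground. It also covers $A=I-hG$ when $h\|G\|\le1$. Both assumptions are in force unless stated otherwise.

### B. Sensor Placement Framework

**Definition 1 (Design).** A *design* is a vector $s\in[0,1]^n$, with weight $|s|=\sum_is_i$. It measures state $i$ with noise variance $\sigma^2/s_i$, and not at all if $s_i=0$. Sensor sets are identified with their indicator vectors. We write $P(s)$ for the Kalman error covariance of $x_k$, and

$$
J(s)=\operatorname{tr}P(s),\qquad D(s)=\sigma^{-2}\operatorname{diag}(s).
$$

For a trajectory $X=(x_0,\dots,x_k)$, let $(BX)_t=x_t-Ax_{t-1}$ and

$$
Q_s(X)=\|BX\|^2+\sum_tx_t^\top D(s)x_t .
$$

The matrix of $Q_s$ is the inverse error covariance of the whole trajectory. Hence

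$$
\varphi^\top P(s)\varphi=\max_X\{2\varphi^\top x_k-Q_s(X)\}=\max_{X\ne0}\frac{(\varphi^\top x_k)^2}{Q_s(X)} .\tag{2}
$$

In particular, $J$ is convex and non-increasing, and $J(\theta s)\le J(s)/\theta$ for $0<\theta\le1$.

Let $L=(1+1/T)I-A$, with singular values $\ell_1\le\dots\le\ell_n$. Let $\kappa\ge1$ satisfy

$$
\sum_t\|Lx_t\|^2\le\kappa^2\|BX\|^2\quad\text{for all }X,\tag{3}
$$

and put

$$
R=L^\top L/\kappa^2,\qquad Y(s)=(R+D(s))^{-1}.
$$

Under Assumption 2 we take $\kappa=2$. Indeed, for an eigenvalue $a\in[0,1]$ of $A$, the map $B$ acts as $B_a=I-aZ$, where $Z$ is the time shift on $\mathbb R^T$. Moreover, $\|B_a^{-1}\|\le\sum_{t<T}a^t\le2/(1+1/T-a)$.

### C. Sensor Placement Problems

Fix integers $1\le r\le n/2$ and $0\le q\le n-r$. Put $\rho=r/(q+1)$ and

$$
\mathrm{OPT}_r=\min_{|\mathcal S|\le r}J(\mathcal S).
$$

**Objective 1 (Fundamental limits).** Find a computable lower bound on $\mathrm{OPT}_r$ that $O(r)$ sensors attain up to a constant.

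**Objective 2 (Approximability).** Determine how close to $\mathrm{OPT}_r$ a polynomial-time algorithm can come with $r+q$ sensors.

Polynomial time means polynomial in $k$ and in the size of $(A,\sigma)$.

## III. Fundamental Limits in Optimal Sensor Placement

In this section Assumption 2 is replaced by a weaker condition, which allows directed networks:

$$
\text{all row sums and all column sums of }|A|\text{ are at most one.}\tag{4}
$$

It implies $\|A\|\le1$. Therefore $\|L\varphi\|\ge\max\{\|(I-A)\varphi\|,\|\varphi\|/T\}$.

We first compare the filter with the static matrix $Y(s)$.

**Lemma 1 (Static bounds for the filter).** For every design $s$:

(a) $P(s)\preceq4\kappa\,Y(s)^{1/2}$.

(b) If $\|\varphi\|=1$ and $\omega\ge\|L\varphi\|$, then
$$\varphi^\top P(s)\varphi\ge\big(3\omega+(1+1/\omega)\,\varphi^\top D(s)\varphi\big)^{-1}.$$

*Proof.* (a) Let $M=Y(s)^{-1/2}$. By (3), $\sum_t\|Mx_t\|^2\le Q_s(X)$. Since $x_t-x_{t-1}=(BX)_t-(I-A)x_{t-1}$, we also have $\sum_t\|x_t-x_{t-1}\|^2\le4\kappa^2Q_s(X)$. Telescoping gives

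$$
x_k^\top Mx_k\le2\sum_tx_t^\top M(x_t-x_{t-1})\le4\kappa\,Q_s(X).
$$

The claim follows from (2).

(b) Let $\tau=\lceil1/\omega\rceil\le T$, and take $x_t=g_t\varphi$ with $g_{k-j}=\max(0,1-j/\tau)$. Then

$$
\sum_t(g_t-g_{t-1})^2=\frac1\tau\le\omega,\qquad\sum_{t<k}g_t^2\le\frac{\tau-1}3\le\frac1{3\omega}.
$$

Since $(BX)_t=(g_t-g_{t-1})\varphi+g_{t-1}(I-A)\varphi$, we get $\|BX\|^2\le(1+3^{-1/2})^2\omega\le3\omega$. Now apply (2). ∎

The next result is the key step. It limits the precision at every node to $\mu^2$, at an additive cost of $1/\mu$ in every direction.

**Proposition 1 (Capping principle).** For $\mu>0$, define $\eta\in(0,1)$ by $\eta^2/(1-\eta)=\mu^2$, and let

$$
H=\eta\big(I-(1-\eta)|A|^\top\big)^{-1},\qquad \operatorname{cap}_\mu(s)=\min(Hs,\ \mu^2\sigma^2\mathbf 1).
$$

For every design $s$, the vector $\hat s=\operatorname{cap}_\mu(s)$ is a design with

$$
|\hat s|\le|s|,\qquad D(\hat s)\preceq\mu^2I,\qquad P(\hat s)\preceq P(s)+\mu^{-1}I .
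$$

*Proof.* Write $H=\sum_{m\ge0}H_m$ with $H_m=\eta(1-\eta)^m(|A|^\top)^m$. By (4), $H$ is nonnegative with row and column sums at most one. This gives everything except the last inequality.

Fix $\varphi$. Consider a linear estimator of $\varphi^\top x_k$ that gives weight $u_{j,i}$ to $y_{k-j,i}$. Its error variance under the design $s$ is

$$
\sum_j\|p_j\|^2+\sigma^2\sum_{j,i}\frac{u_{j,i}^2}{s_i},\qquad p_0=\varphi-u_0,\quad p_j=A^\top p_{j-1}-u_j,\tag{5}
$$

with $0/0=0$. Let $u$ be optimal for $s$. Define new weights by

$$
a_{-1}=0,\qquad a_j=(1-\eta)A^\top a_{j-1}+u_j,\qquad u'_j=\eta a_j .
$$

By induction, the corresponding vectors in (5) are $p'_j=p_j+(1-\eta)a_j$.

Let $z_j=p_j+a_j=p_j'+u_j'$. Then $z_0=\varphi$ and $z_j=A^\top p'_{j-1}$, so $\sum\|z_j\|^2\le\|\varphi\|^2+\sum\|p'_j\|^2$. Since $p'_j=(1-\eta)z_j+\eta p_j$,

$$
\|p'_j\|^2=(1-\eta)\|z_j\|^2+\eta\|p_j\|^2-\eta(1-\eta)\|a_j\|^2 .
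$$

Sum over $j$, divide by $\eta$, and use $(1-\eta)/\eta\le1/\mu$:

$$
\sum\|p'_j\|^2+\mu^{-2}\sum\|u'_j\|^2\le\sum\|p_j\|^2+\mu^{-1}\|\varphi\|^2 .\tag{6}
$$

Next, $|u'_{j,i}|\le\sum_{m\le j}\sum_l(H_m)_{il}|u_{j-m,l}|$. By Cauchy–Schwarz,

$$
(u'_{j,i})^2\le(Hs)_i\sum_{m\le j}\sum_l(H_m)_{il}\,u_{j-m,l}^2/s_l .
$$

The column sums of $H$ are at most one, so

$$
\sum_{j,i}(u'_{j,i})^2/(Hs)_i\le\sum_{j,l}u_{j,l}^2/s_l .\tag{7}
$$

Finally, $\sigma^2/\hat s_i\le\mu^{-2}+\sigma^2/(Hs)_i$. By (5)–(7), the weights $u'$ have error variance at most $\varphi^\top P(s)\varphi+\|\varphi\|^2/\mu$ under $\hat s$. ∎

To turn a design into a sensor set, we draw from

$$
\pi_s(\mathcal S)=\frac{\det(R+D(\mathcal S))}{\det(R+D(s))}\prod_{i\in\mathcal S}s_i\prod_{i\notin\mathcal S}(1-s_i).
$$

**Fact 1** [11], [14]. The distribution $\pi_s$ is a determinantal point process that can be sampled in polynomial time. Under it,

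$$
\mathbb E\,Y(\mathcal S)\preceq Y(s),\qquad\mathbb E|\mathcal S|\le|s|+\operatorname{tr}(D(s)Y(s)),
$$

and $|\mathcal S|$ is distributed as a sum of $n$ independent Bernoulli variables.

**Fact 2** [15]. If a sum of independent Bernoulli variables has an integer mean, then that mean is a median.

**Lemma 2 (Rounding).** Let $\mathcal S\sim\pi_s$.

(a) $\mathbb EJ(\mathcal S)\le J(s)$.

(b) If $D(s)\preceq\mu^2I$, then $\mathbb E|\mathcal S|\le r+|s|+\kappa\mu\Theta_r/2$, where
$$\Theta_r=\sum_{j>r}1/\ell_j .$$

(c) If $\mathbb E|\mathcal S|\le r+(q+1)/4$, then $\Pr(|\mathcal S|\le r+q)\ge1/4$ and
$$\mathbb E\big[J(\mathcal S)\,\big|\,|\mathcal S|\le r+q\big]\le\min(4,1+12\rho)\,\mathbb EJ(\mathcal S).$$

*Proof.* (a) By (3), $F=B^\top B-I\otimes R\succeq0$. The matrix of $Q_s$ is $F+I\otimes Y(s)^{-1}$, and

$$
\psi^\top(F+I\otimes Y^{-1})^{-1}\psi=\min_p\big\{\|p\|^2+(\psi-F^{1/2}p)^\top(I\otimes Y)(\psi-F^{1/2}p)\big\}.
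$$

So $J$ is a concave non-decreasing function of $Y$. Apply Jensen's inequality and Fact 1.

(b) The quantity $\operatorname{tr}(DY)=n-\operatorname{tr}(RY)$ is non-decreasing in $D$. It is therefore at most

$$
\sum_j\frac{\kappa^2\mu^2}{\kappa^2\mu^2+\ell_j^2}\le r+\sum_{j>r}\frac{\kappa\mu}{2\ell_j}.
$$

(c) Let $p=\Pr(|\mathcal S|>r+q)$. The mean of $|\mathcal S|$ is at most $r+q+1/4$. Move the Bernoulli parameters, all in one direction, until the mean is $r+q$. Under the monotone coupling, $|\mathcal S|$ exceeds the new sum with probability at most $1/4$. Fact 2 gives $p\le3/4$.

The variance of $|\mathcal S|$ is at most its mean, so Chebyshev's inequality gives

$$
p\le\frac{r+(q+1)/4}{(3(q+1)/4)^2}\le3\rho .
$$

Conditioning multiplies the expectation by at most $1/(1-p)\le1+4p$. ∎

**Theorem 1 (A two-sided limit for the mean square error).** Assume Assumption 1 and (4). Let $\mathrm{REL}_r=\min\{J(s):s\in[0,1]^n,\ |s|\le r\}$ and

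$$
\Lambda_r=\max\{\mathrm{REL}_r,\ \Theta_r/3\}.
$$

Then

$$
\mathrm{OPT}_r\ge\Lambda_r,\qquad\mathrm{OPT}_{2r}\le128\kappa^2\Lambda_r .
$$

In particular, every diffusion network satisfies $\mathrm{OPT}_{2r}\le512\,\Lambda_r$.

*Proof.* Clearly $\mathrm{OPT}_r\ge\mathrm{REL}_r$. Let $|\mathcal S|=r$, and compress $L^\top L$ to the vectors that vanish on $\mathcal S$. By interlacing, this subspace has an orthonormal basis with $\|L\varphi_j\|\le\ell_{j+r}$. Lemma 1(b) gives $J(\mathcal S)\ge\Theta_r/3$.

For the upper bound, let $s^\star$ attain $\mathrm{REL}_r$. Put $\mu=r/(4\kappa\Theta_r)$ and $s=\operatorname{cap}_\mu(s^\star/8)$. Compute $\operatorname{tr}P(s)$ in the right singular basis of $L$. For the first $r$ vectors use Proposition 1. For the others use $P(s)\preceq P(0)\preceq4\kappa^2(L^\top L)^{-1/2}$. This gives

$$
J(s)\le8\,\mathrm{REL}_r+r/\mu+4\kappa^2\Theta_r\le32\kappa^2\Lambda_r .
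$$

By Lemma 2(b), $\mathbb E|\mathcal S|\le r+r/4$ under $\pi_s$. Parts (a) and (c), with $q=r$, finish the proof. ∎

Thus, up to constants in the error and the budget, only two obstacles limit estimation in a diffusion network. The sensors may be too noisy, which $\mathrm{REL}_r$ measures. They may also be fewer than the slow modes, which $\Theta_r$ measures.

## IV. Inapproximability in Optimal Sensor Placement

We now show that a constant factor cannot be achieved efficiently with only $r^\alpha$ spare sensors, $\alpha<1$. The reduction amplifies a gap by chaining copies of an NP-complete problem, as is done for longest paths [16].

**Theorem 2 (Hardness with few spare sensors).** Fix $0\le\alpha<1$ and $\beta<(1-\alpha)/2$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm returns, for every diffusion network and every $r\le n/2$, a set with

$$
|\mathcal S|\le r+r^\alpha,\qquad J(\mathcal S)\le r^\beta\,\mathrm{OPT}_r .
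$$

The same holds for randomized algorithms unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Both statements hold even for entrywise nonnegative $A$.

*Proof.* It is NP-complete to decide whether a loopless digraph on $\{1,\dots,N\}$ has a Hamiltonian path from $1$ to $N$. Let $\gamma=1+1/N$ and $K=N^c$, where the integer $c\ge1$ is fixed below.

*The network.* Introduce variables $\xi^\pm_{v,j}$ for $v\le N$ and $j\le K$, which we call light, and one heavy variable $\xi_*$. The index $j$ is the *copy*. The budget is the number of variables, $r=2NK+1$. Consider the following linear forms, each divided by 5:

1. $\gamma\xi^-_{v,j}+\xi^+_{v,j}$, for each vertex $v$ and each $j$;
2. $\xi^+_{u,j}+\xi^-_{v,j}$, for each arc $(u,v)$ and each $j$;
3. $\xi^+_{N,j}+\gamma^N\xi^-_{1,j+1}+\xi_*$, for each $j<K$.

Write them as $f_e(\xi)=\sum_af_{ea}\xi_a$. There are at most $r^2$ forms, and their coefficients are nonnegative with sum at most one.

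Put $V=r^{10}$, $W=r^{14}$, $\sigma=W$ and $T=W^2$. Each variable $a$ gets a group of $V_a$ nodes, where $V_a=V$ for light variables and $V_*=W$. Each form gets one node, so $n\le3W$.

For $x\in\mathbb R^n$, let $\xi_a$ be its mean on group $a$. Let $x^\circ$ collect the deviations of the group nodes from their means. Define $A=I-G$ by

$$
x^\top Gx=\tfrac12\|x^\circ\|^2+\frac1\sigma\sum_e\Big[\sum_af_{ea}(x_e-\xi_a)^2+\Big(1-\sum_af_{ea}\Big)x_e^2\Big].
$$

Then $0\preceq G\preceq I$, and $G$ has nonpositive off-diagonal entries and nonnegative row sums. So $A$ is nonnegative and satisfies Assumption 2. For a form $e$ and a node $i$ in group $a$,

$$
(Gx)_e=\frac{x_e-f_e(\xi)}\sigma,\qquad(Gx)_i=\frac{x_i^\circ}2+\frac1{\sigma V_a}\sum_ef_{ea}(\xi_a-x_e).\tag{8}
$$

*Suppose a Hamiltonian path exists.* Select all forms of types 1 and 3, and the forms of type 2 along the path in every copy. Add one node from each of the groups of $\xi^-_{1,1}$ and $\xi^+_{N,K}$. This set $\mathcal S$ has $r$ sensors.

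Let $x^\top Y(\mathcal S)^{-1}x\le1$. Then $\|Gx\|\le2$ and $\|x_{\mathcal S}\|\le\sigma$. By (8), $\|x^\circ\|\le4$. Also by (8), the vector $b\in\mathbb R^r$ consisting of the selected $f_e(\xi)$, $\xi^-_{1,1}$ and $\xi^+_{N,K}$ has norm $O(\sigma)$.

Following the path in copy $j$ expresses $\xi^+_{N,j}+\gamma^N\xi^-_{1,j}$ through that copy's selected forms, with coefficients $O(1)$. Together with type 3, this gives a similar expression for

$$
\gamma^N(\xi^-_{1,j+1}-\xi^-_{1,j})+\xi_* .
$$

Summing over $j$ shows that $(K-1)\xi_*$ is a combination of the entries of $b$ with coefficients $O(1)$. Hence $|\xi_*|=O(\sigma\sqrt r/K)$. Partial sums show that all other $\xi_a$ are $O(\sigma\sqrt r)$. By (8), so are all $x_e$.

For any orthonormal basis, $\operatorname{tr}Y^{1/2}\le\sum_\varphi\max\{\varphi^\top x:x^\top Y^{-1}x\le1\}$. Use the normalized group indicators, the form nodes, and vectors with zero mean on a group. Lemma 1(a) gives

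$$
\mathrm{OPT}_r=O\Big(\sigma\sqrt r\,\big(\sqrt W/K+r\sqrt V+r^2\big)+n\Big)=O\big(N\sigma\sqrt{W/r}\big).\tag{9}
$$

*Suppose no Hamiltonian path exists.* Let $|\mathcal S|\le r+q$ with $q=\lfloor r^\alpha\rfloor$. For any $\xi$, let $x(\xi)$ equal $\xi_a$ on group $a$ and $f_e(\xi)$ at node $e$. By (8),

$$
\|Gx(\xi)\|\le\frac{2r^{5/2}\|\xi\|_\infty}{\sigma\sqrt V},\qquad\|x(\xi)\|\ge\sqrt V\|\xi\|_\infty .
$$

Hence $\|Lx(\xi)\|\le2\|x(\xi)\|/(\sigma\sqrt W)$. We claim that some $\xi\ne0$ satisfies

$$
\|x(\xi)_{\mathcal S}\|\le10N\sqrt{(q+1)/W}\,\|x(\xi)\| .\tag{10}
$$

Form a graph on the light variables whose edges are the selected forms. The sensors of a component are its edges and the selected nodes in its groups. If, with $\xi_*=0$, a nonzero assignment on one component makes all its sensors read zero, then (10) holds.

Otherwise, every component has at least as many sensors as variables. Call the difference its excess. The excesses and the number of sensors in the heavy group sum to at most $q+1$. Set $\xi_*=1$.

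In a component with zero excess the equations are square and nonsingular, so we can make all its sensors read zero. In each other component, take a spanning tree rooted in its earliest copy. Give the root the value zero, and solve $f_e(\xi)=0$ along the tree. In total, at most $2(q+1)$ sensors have nonzero readings.

It remains to bound the values on these trees. Consecutive copies are joined by at most one edge, so a path from the root visits the copies in increasing order. An edge of type 1 multiplies the absolute value by $\gamma$ from $-$ to $+$, and by $1/\gamma$ in the other direction. An edge of type 2 preserves it.

A simple path from $\xi^-_{1,j}$ to $\xi^+_{N,j}$ has gain $\gamma^N$ only if it crosses all $N$ edges of type 1 from $-$ to $+$. That would give a Hamiltonian path. So its gain is at most $\gamma^{N-1}$, and

$$
|\xi^-_{1,j+1}|\le|\xi^-_{1,j}|/\gamma+1 .
$$

The values in the root's copy are zero. Every later copy is therefore entered with absolute value at most $N+1$, and all values on the tree are at most $3(N+1)$ in absolute value. The same bound holds for each nonzero reading. Since $\|x(\xi)\|\ge\sqrt W$, (10) follows.

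Apply Lemma 1(b) to $x(\xi)/\|x(\xi)\|$ with $\omega=10N\sqrt{q+1}/(\sigma\sqrt W)\le1$:

$$
J(\mathcal S)\ge\frac1{5\omega}=\frac{\sigma\sqrt W}{50N\sqrt{q+1}} .\tag{11}
$$

The ratio of (11) to (9) is at least a constant times $r^{(1-\alpha)/2}/N^2$, and $N^2\le r^{2/(c+1)}$. For a large fixed $c$ and all large $N$, it exceeds $r^\beta$. The instance has polynomial size, and $J(\mathcal S)$ is computable in polynomial time. The assumed algorithm would therefore decide whether the path exists. ∎

## V. Algorithms for Optimal Sensor Placement

Both algorithms compute a design $s$ and then *round* it. To round, they draw $8n^2$ sets from $\pi_s$ and return the one of least error among those with at most $r+q$ sensors. Throughout this section,

$$
\mu=\frac{q+1}{8\Theta_r},\qquad\text{so that}\qquad\frac r\mu=8\rho\,\Theta_r .
$$

Suppose the hypothesis of Lemma 2(c) holds. Since $\rho\ge1/n$, Markov's inequality shows that, with probability at least $1/(8n)$, a draw meets the budget and satisfies

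$$
J(\mathcal S)\le(1+\min(1,\rho))\min(4,1+12\rho)\;\mathbb E_{\pi_s}J .\tag{12}
$$

So the output does both with probability at least $1-e^{-n}$.

The convex programs below are semidefinite programs of polynomial size. It suffices to solve them within a factor $1+1/n$, which changes only the constants.

### A. Many Spare Sensors

A factor close to one needs a sharper bound on the cost of capping. We show that $r$ fixed sensors affect essentially $r$ directions per time scale, up to a logarithm. The argument is in the spirit of singular value decay for Lyapunov equations [17].

**Lemma 3 (Cost of capping a sparse design).** If $s$ is supported on at most $r$ nodes, then

$$
J(\operatorname{cap}_\mu(s))\le J(s)+O\Big(\frac r\mu\log^2\Big(2+\frac{\mu\Theta_r}r\Big)\Big).
$$

*Proof.* Let $\Delta=P(0)-P(s)$. By Proposition 1 and monotonicity, the increase in $J$ is at most $\sum_\varphi\min(1/\mu,\varphi^\top\Delta\varphi)$ for any orthonormal basis.

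At most $2r$ eigenvalues of $L$ are below $r/\Theta_r$, and their eigenvectors contribute at most $2r/\mu$. For $b\ge0$, let $\beta_b=(5/4)^br/\Theta_r$, and let $\mathcal V_b$ be the spectral subspace of $L$ for $[\beta_b,\beta_{b+1})$. We claim that, for every $d\ge0$, the compression of $\Delta$ to $\mathcal V_b$ has at most $dr$ eigenvalues above $O(4^{-d}/\beta_b)$. The lemma then follows by summing

$$
r\sum_{b,d\ge0}\min\big(1/\mu,\ O(4^{-d}/\beta_b)\big).
$$

To prove the claim, let $\lambda$ be the least eigenvalue of $L$ on $\mathcal V_b$, and let $a_0=1+1/T-\lambda$. The eigenvalues of $A$ on $\mathcal V_b$ lie within $\lambda/4$ of $a_0$. Let

$$
g(a)=B_a^{-1}B_a^{-\top}e_k,
$$

where $e_k\in\mathbb R^T$ marks the last time. This is a vector of polynomials in $a$. For $s=0$, the first maximum in (2) is attained at $X^0=(g_t(A)\varphi)_t$.

For complex $a$ with $|a-a_0|\le\lambda/2$ and $t\le T$, we have $|a|^t\le e^{1-t\lambda/2}$. Since $\lambda\le2$, this gives $\|B_a^{-1}\|=O(1/\lambda)$ and $\|B_a^{-\top}e_k\|=O(\lambda^{-1/2})$. Therefore

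$$
B_{a_0}g(a)=\big(I+(a-a_0)ZB_a^{-1}\big)B_a^{-\top}e_k
$$

has norm $O(\lambda^{-1/2})$ on that disc.

Let $\tilde g$ be the Taylor polynomial of $g$ at $a_0$ of degree less than $d$, with $\tilde g=0$ if $d=0$. For $|a-a_0|\le\lambda/4$ we have $\|B_aB_{a_0}^{-1}\|\le3/2$. Cauchy's estimates then give

$$
\|B_a(g(a)-\tilde g(a))\|^2=O(4^{-d}/\lambda).
$$

Let the unit vector $\varphi\in\mathcal V_b$ be such that $A^j\varphi$ vanishes on the support of $s$ for $0\le j<d$. These are at most $dr$ linear conditions. The trajectory $X=(\tilde g_t(A)\varphi)_t$ vanishes at the sensors. By (2),

$$
\varphi^\top P(s)\varphi\ge2\varphi^\top x_k-\|BX\|^2=\varphi^\top P(0)\varphi-\|B(X-X^0)\|^2 .
$$

Hence $\varphi^\top\Delta\varphi=O(4^{-d}/\lambda)$, and the claim follows from the Courant–Fischer theorem. ∎

**Algorithm 1** (for $\rho\le1$).

1. Minimize $J(s)$ over the designs with $|s|\le(q+1)/8$ and $D(s)\preceq\mu^2I$.
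2. Round $s$.

**Theorem 3 (Near-optimal error with many spare sensors).** For every diffusion network, $r\le n/2$ and $\rho\le1$, Algorithm 1 runs in polynomial time. With probability at least $1-e^{-n}$, it returns at most $r+q$ sensors with

$$
J(\mathcal S)\le\big(1+O(\rho\log^2(2/\rho))\big)\,\mathrm{OPT}_r .
$$

*Proof.* Let $\mathcal S^\star$ be optimal, and let $\theta=\min(1,1/(8\rho))$. The design $\operatorname{cap}_\mu(\theta\mathbf 1_{\mathcal S^\star})$ is feasible in step 1. By Lemma 3, its error is at most

$$
(1+8\rho)\,\mathrm{OPT}_r+O\big(\rho\log^2(2/\rho)\big)\Theta_r .
$$

Theorem 1 gives $\Theta_r\le3\,\mathrm{OPT}_r$. Lemma 2(b) gives $\mathbb E|\mathcal S|\le r+(q+1)/4$. Now apply Lemma 2(a) and (12). ∎

### B. Few Spare Sensors

For $\rho>1$, a single cap costs $r/\mu=8\rho\Theta_r$, which is too large by a factor $\sqrt\rho$. We therefore combine caps at several scales.

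**Algorithm 2** (for $\rho>1$).

1. Compute $s^\star$ attaining $\mathrm{REL}_r$. Put $s^\circ=s^\star/(16\rho)$ and $m=\lceil\log_4\rho\rceil$.
2. Put $s^{(i)}=\operatorname{cap}_{2^i\mu}(s^\circ)$ for $0\le i\le m$, and $\bar s=\max_i4^{-i}s^{(i)}$.
3. For $z\ge1$, put $s[z]_j=z\bar s_j/(1-\bar s_j+z\bar s_j)$. Let $\nu(z)$ be the mean of $|\mathcal S|$ under $\pi_{s[z]}$.
4. Let $z_0$ be the least $z\in[1,4^m]$ with $\nu(z)\ge r$, or $4^m$ if there is none. Round $s[z_0]$.

The function $\nu$ is non-decreasing and is the trace of an explicit kernel [11]. If it crosses $r$, any $z_0$ with $\nu(z_0)\in[r,r+1/4]$ serves equally well, so step 4 is a bisection.

**Theorem 4 (Square-root ratio with few spare sensors).** For every diffusion network, $r\le n/2$ and $\rho>1$, Algorithm 2 runs in polynomial time. With probability at least $1-e^{-n}$, it returns at most $r+q$ sensors with

$$
J(\mathcal S)\le O\big(\sqrt\rho\,\log(2\rho)\big)\Lambda_r\le O\big(\sqrt\rho\,\log(2\rho)\big)\mathrm{OPT}_r .
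$$

*Proof.* By Lemma 1(a) and $\int_0^\infty\log(1+\omega^2y^2)\,\omega^{-2}d\omega=\pi y$,

$$
J(\mathcal S)\le\frac8\pi\int_0^\infty\log\det\big(I+\omega^2Y(\mathcal S)\big)\frac{d\omega}{\omega^2}.\tag{13}
$$

We bound the expected integrand using a scale $i$ that depends on $\omega$.

*The number of sensors.* We have $|\bar s|\le\frac43|s^\circ|\le(q+1)/8$ and $D(\bar s)\preceq\mu^2I$. Also,

$$
\tfrac12\min(z\bar s,\mathbf 1)\le s[z]\le z\bar s .
$$

Lemma 2(b) gives $\nu(z)\le r+z(q+1)/4$. By the choice of $z_0$, it follows that $\nu(z_0)\le r+(q+1)/4$, so (12) applies. Moreover, $\nu(z_0)\ge r$ unless $z_0=4^m$.

*A change of measure.* Let $\mathcal S\sim\pi_{s[z_0]}$ and $f(s)=\det(I+\omega^2Y(s))$. Since $\det(R+\omega^2I+D(s))$ is affine in each $s_j$, the mean of $f$ under $\pi_s$ is $f(s)$. Also, $\pi_{s[z]}(\mathcal S)$ is proportional to $z^{|\mathcal S|}\pi_{\bar s}(\mathcal S)$.

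Fix $i\le m$, and put $z=\max(z_0,4^i)$ and $\zeta=z/z_0$. Then

$$
\mathbb E\big[\zeta^{|\mathcal S|}f(\mathcal S)\big]=\mathbb E\big[\zeta^{|\mathcal S|}\big]\,f(s[z]),\qquad\log\mathbb E\,\zeta^{|\mathcal S|}=\int_{z_0}^z\nu(t)\frac{dt}t .
$$

Jensen's inequality gives

$$
\begin{aligned}
\mathbb E\log f(\mathcal S)&\le\int_{z_0}^z\big(\nu(t)-\nu(z_0)\big)\frac{dt}t+\log f(s[z])\\
&\le\frac{(4^i-1)(q+1)}4+\log\det\big(I+2\omega^2Y(s^{(i)})\big).
\end{aligned}\tag{14}
$$

The last step uses the bounds on $\nu$ and $s[z]\ge s^{(i)}/2$.

*The eigenvalues of the capped designs.* Let $y_j(s)$ and $p_j(s)$ be the $j$-th largest eigenvalues of $Y(s)^{1/2}$ and $P(s)$. Then

$$
y_j(s)\le1+8p_j(s).\tag{15}
$$

Indeed, if $y_j\ge1$, the unit vectors of a $j$-dimensional subspace satisfy $\|L\varphi\|\le2/y_j$ and $\varphi^\top D(s)\varphi\le1/y_j^2$. Lemma 1(b) gives $\varphi^\top P(s)\varphi\ge y_j/8$ for all of them.

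Since $\ell_j\le2$ and $r\le n/2$, we have $n\le4\Theta_r$. Also $Y(s^\circ)\preceq16\rho\,Y(s^\star)$. So Lemma 1(a) and (15) give

$$
J(s^\circ)\le32\sqrt\rho\,(n+8\,\mathrm{REL}_r)=O(\sqrt\rho\,\Lambda_r).
$$

Put $c_j=1+8p_j(s^\circ)$ for $j\le r$, and $c_j=2/\ell_j$ for $j>r$. Then $\sum_jc_j=O(\sqrt\rho\,\Lambda_r)$. For $j\le r$, (15) and Proposition 1 give $y_j(s^{(i)})\le c_j+8/(2^i\mu)$. For $j>r$, $Y\preceq4L^{-2}$ gives $y_j(s^{(i)})\le c_j$. Substituting in (14),

$$
\mathbb E\log f(\mathcal S)\le\sum_j\log(1+4\omega^2c_j^2)+\frac{(4^i-1)(q+1)}4+r\log\Big(1+\frac{256\,\omega^2}{4^i\mu^2}\Big).
$$

*Integration.* The first term contributes $O(\sum_jc_j)$ to (13). Put $\omega_i=4^i\mu/\sqrt\rho$ for $1\le i\le m$, with $\omega_0=0$ and $\omega_{m+1}=\infty$. Use scale $i$ on $[\omega_i,\omega_{i+1})$, and integrate against $d\omega/\omega^2$.

- The second term vanishes for $i=0$. Otherwise it gives at most $4^i(q+1)/(4\omega_i)=2\sqrt\rho\,\Theta_r$.
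- For $i<m$, the third term gives at most $256\,r\omega_{i+1}/(4^i\mu^2)=O(\sqrt\rho\,\Theta_r)$.
- For $i=m$, the third term gives at most $16\pi r/(2^m\mu)=O(\sqrt\rho\,\Theta_r)$.

Hence $\mathbb EJ(\mathcal S)=O((m+1)\sqrt\rho\,\Lambda_r)$. Inequality (12) and Theorem 1 complete the proof. ∎

Theorems 2–4 combine as follows.

**Corollary 1 (Trade-off between spare sensors and error).** For diffusion networks under Assumption 1 and $r\le n/2$, randomized polynomial-time algorithms achieve the following ratios to $\mathrm{OPT}_r$. Here $\delta,\varepsilon\in(0,1]$ and $0\le\alpha<1$.

| Number of sensors, at most | Ratio |
|---|---|
| $r$ | $O(\sqrt r\log 2r)$ |
| $r+r^\alpha$ | $O(r^{(1-\alpha)/2}\log 2r)$ |
| $(1+\delta)r$ | $O(\delta^{-1/2}\log(2/\delta))$ |
| $O(r\varepsilon^{-1}\log^2(2/\varepsilon))$ | $1+\varepsilon$ |

The exponents of $r$ in the first two ratios cannot be lowered unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

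When a budget exceeds $n$, one takes every node. The corollary also applies to minimal sensor placement. If some $r\le n/2$ sensors meet an error target, trying $r=1,2,\dots$ finds $O(r\varepsilon^{-1}\log^2(2/\varepsilon))$ sensors that meet it within the factor $1+\varepsilon$.

## VI. Examples and Discussion

### A. Heat Flow on a Ring

Let $A=I-G/4$, where $G$ is the Laplacian of the $n$-cycle, and let $T\le n^2$. The eigenvalues of $L$ are $\sin^2(\pi j/n)+1/T$, so $\Theta_r\asymp n\min(\sqrt T,n/r)$.

By convexity and symmetry, the uniform design attains $\mathrm{REL}_r$. Put $h=\sqrt{r/n}/\sigma$. If $h\le1$, Lemma 1 gives

$$
\mathrm{REL}_r\asymp\sum_j\frac1{\ell_j+h}\asymp n\min(\sqrt T,h^{-1/2}).
$$

If $h>1$, it gives $\mathrm{REL}_r=O(n)$. Halving $r$ changes $\Lambda_r$ by at most a constant factor. So Theorem 1 yields, for $2\le r\le n/2$,

$$
\frac{\mathrm{OPT}_r}n\asymp\min\Big\{\sqrt{k+1},\ \frac nr+\Big(\frac{\sigma^2n}r\Big)^{1/4}\Big\}.
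$$

This is the exact order of the trade-off among network size, number of sensors, sensor noise and observation interval.

### B. The Log Det Surrogate

Let $\sigma=1$ and $n=2m$. Let $m$ nodes form an averaging block $\mathbf 1\mathbf 1^\top/m$, and let the others be isolated with $A_{ii}=1/2$.

As $k\to\infty$, a sensor on an isolated node lowers the log det error of [1] by $\log((9+\sqrt{65})/8)>\log2.13$ per step. A single sensor in the block lowers it by $\log(2+O(m^{-1/2}))$ per step. By supermodularity [1], further sensors there gain no more.

For large $m$ and $k$, the log det optimum with up to $n/2$ sensors therefore avoids the block, and its mean square error is at least $k+1$. One sensor in the block gives error $O(n)$, by Lemma 1(a). So optimizing the surrogate, even exactly, gives none of the guarantees of Section V.

## VII. Concluding Remarks

For diffusion networks with isotropic noise, identical sensors and $r\le n/2$, we gave a computable limit on the Kalman filter's mean square error that twice the budget attains up to a constant. We determined the exponent of the best polynomial-time approximation ratio with $r^\alpha$ spare sensors. We also showed that a budget enlarged by a factor depending only on $\varepsilon$ gives the ratio $1+\varepsilon$.

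We do not know whether the logarithms in Theorems 3 and 4 are necessary. Time-varying networks, unequal sensors and general process noise are not covered. For directed networks, the bound in Theorem 1 grows with $\kappa$.
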